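# How Much Machinery Does the Truncated Vendi Score Need? A Convergence Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated Vendi score measures the diversity of a sample through the $t$ leading eigenvalues of its kernel matrix. Ospanov and Farnia (2025) proved that this score concentrates around its population value after $O(t)$ samples, for every normalized kernel. Their proof combines a vector Bernstein inequality, the Hoffman–Wielandt inequality for operators, and a constrained projection argument. We give a proof of about one page that imports none of these results. A rearrangement bounds the squared spectral error by a scalar double average, and a count of index tuples bounds every moment of that average. Markov's inequality then gives the theorem, with a smaller constant and no lower bound on the sample size. We also obtain an order-1 guarantee with no logarithmic factor in $t$.

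## 1 Introduction

Generative models often have to be evaluated without reference data. The Vendi score (Friedman and Dieng, 2023) does this by exponentiating the entropy of the eigenvalues of a normalized kernel matrix. When the feature space is infinite-dimensional, the score can remain far from its limit at every practical sample size.

Ospanov and Farnia (2025) therefore proposed keeping the top $t$ eigenvalues and sharing the remaining mass equally among them. Their main result (Theorem 2 there) concerns the resulting score of order $\alpha\ge1$. If $n\ge 2+8\log(1/\delta)$, then with probability at least $1-\delta$,

$$
\Bigl|\mathrm{Vendi}^{(t)}_\alpha(x_1,\ldots,x_n)^{\frac{1-\alpha}{\alpha}}-\mathrm{Vendi}^{(t)}_\alpha(P)^{\frac{1-\alpha}{\alpha}}\Bigr|
\le\sqrt{\frac{32\max\{1,t^{2-\alpha}\}\log(2/\delta)}{n}}. \tag{1}
$$

This paper asks how little is needed to prove (1).

### 1.1 Our Proof of the Convergence Guarantee

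The squared distance between the empirical and population spectra is at most

$$
V=\frac1{n^2}\sum_{i,j=1}^n h(x_i,x_j),
$$

where $h$ is the squared kernel, centered in each variable. In the expansion of $\mathbb E V^m$, a term vanishes whenever some sample appears in it exactly once. A surviving term therefore involves at most $m$ samples, which leaves at most $\binom nm m^{2m}$ terms. This crude count already gives both the $\log(2/\delta)$ dependence and the constant in (1). Truncation cannot increase the error, because it only deletes coordinates of the error vector and subtracts the mean of the rest.

### 1.2 Our Results on the Truncated Score

The contributions are:

- A self-contained proof of (1) whose only tail inequality is Markov's.
- A stronger statement from the same proof, valid for all $n$, with $16$ in place of $32$ and $t^{(2-\alpha)/\alpha}$ in place of $t^{2-\alpha}$.
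- A guarantee that $O(t)$ samples also suffice at order $\alpha=1$, where the left side of (1) is identically zero.

## 2 Related Works

**Entropy-based diversity scores.** Jalali et al. (2023) studied the order-2 score and expressed it through the squared kernel. Pasarkar and Dieng (2024) considered general orders. The truncated score is due to Ospanov and Farnia (2025), and so is the plan of controlling it through the Euclidean error of the spectrum, which we keep. Farnia et al. (2026) proved concentration of the untruncated log-Vendi score around its finite-sample mean, a different center from that in (1).

**Concentration of kernel spectra.** Bounds of the form of our Theorem 1 are known. Rosasco et al. (2010) derived one from Hilbert-space concentration and operator perturbation theory. The simplest earlier proof that we know is that of Bonami and Karoui (2017, Theorem 4), who build on Shawe-Taylor et al. (2005). Their argument has two stages. They bound the mean squared error using Ky Fan's principle and summation by parts. They then control fluctuations using Cauchy interlacing and McDiarmid's inequality.

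Our proof has no second stage. We compare the spectra for each sample rather than in expectation, and take an $m$th moment rather than a first moment. Bonami and Karoui obtain a better constant, but the constant in (1) does not require it. The table compares the ingredients.

| Argument | Tail bound | Spectral input | Truncation |
|---|---|---|---|
| Ospanov and Farnia | Vector Bernstein | Hoffman–Wielandt for operators | KKT conditions and convex projection |
| Rosasco et al. | Hilbert-space Hoeffding | Hoffman–Wielandt for operators | Not treated |
| Bonami and Karoui | McDiarmid | Ky Fan, summation by parts, interlacing | Not treated |
| This paper | Markov, after a count | One rearrangement, proved in (5) | Subtracting a mean |

**Origins of the ingredients.** Inequality (5) is the positive case of von Neumann's (1937) trace inequality, so Lemma 1 is a case of the inequality of Hoffman and Wielandt (1953). We include the standard level-set proof, which takes one display in any dimension. The statistic $V$ is a squared maximum mean discrepancy (Gretton et al., 2012) for the kernel $k^2$. Discarding terms with an unrepeated index is classical for degenerate U- and V-statistics (Grams and Serfling, 1973; Serfling, 1980), and Major (2007) obtains tail bounds from much finer estimates of high moments. Our contribution is the observation that the crudest form of this method proves (1) in full.

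## 3 Preliminaries

Throughout, $x_1,\ldots,x_n$ are independent samples from a distribution $P$ on $\mathcal X$, and $P_n$ is their empirical distribution. Logarithms are natural unless a base is shown.

### 3.1 Kernel Functions and Their Spectra

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a separable real Hilbert space of finite or infinite dimension. We assume $k(x,x)=1$, so that $0\le k^2\le1$.

For a distribution $Q$, the covariance operator $C_Q=\mathbb E_{x\sim Q}[\phi(x)\phi(x)^\top]$ is positive and has trace one. Write $\lambda(Q)$ for its eigenvalues in nonincreasing order, padded with zeros to an infinite sequence. If $u_i$ are orthonormal eigenvectors for the positive eigenvalues, then for every vector $z$,

$$
\mathbb E_{x\sim Q}\langle\phi(x),z\rangle^2=\langle z,C_Qz\rangle=\sum_i\lambda_i(Q)\langle u_i,z\rangle^2. \tag{2}
$$

Let $K=[k(x_i,x_j)]_{i,j\le n}$, and let $\Phi$ have rows $\phi(x_i)^\top$. Since $K/n=\Phi\Phi^\top/n$ and $C_{P_n}=\Phi^\top\Phi/n$, the sequence $\lambda(P_n)$ is also the zero-padded spectrum of $K/n$.

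### 3.2 Truncated Vendi Score

**Definition 1** (Ospanov and Farnia, 2025). For an integer $t\ge1$, define the probability vector $\lambda^{(t)}(Q)\in\mathbb R^t$ by

$$
\lambda_i^{(t)}(Q)=\lambda_i(Q)+\frac1t\Bigl(1-\sum_{j=1}^t\lambda_j(Q)\Bigr).
$$

The score $\mathrm{Vendi}^{(t)}_\alpha(Q)$ is $\exp H_\alpha(\lambda^{(t)}(Q))$, where $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$ for $\alpha\ne1$ and $H_1(p)=-\sum_ip_i\log p_i$. The score of the samples $x_1,\ldots,x_n$ is $\mathrm{Vendi}^{(t)}_\alpha(P_n)$.

In particular,

$$
\mathrm{Vendi}^{(t)}_\alpha(Q)^{\frac{1-\alpha}{\alpha}}=\|\lambda^{(t)}(Q)\|_\alpha. \tag{3}
$$

## 4 Statistical Convergence of the Kernel Spectrum

We begin with the spectrum itself. The following statement contains Theorem 1 of Ospanov and Farnia (2025).

**Theorem 1.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
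\|\lambda(P_n)-\lambda(P)\|_2\le\sqrt{\frac{16\log(2/\delta)}{n}}.
$$

*Proof.* See Appendix A.1. ∎

The event in Theorem 1 involves neither $t$ nor $\alpha$, so it controls all the truncated scores together.

## 5 Statistical Convergence of the Truncated Vendi Score

**Theorem 2.** *Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all integers $t\ge1$ and all $\alpha\ge1$,*

$$
\Bigl|\mathrm{Vendi}^{(t)}_\alpha(P_n)^{\frac{1-\alpha}{\alpha}}-\mathrm{Vendi}^{(t)}_\alpha(P)^{\frac{1-\alpha}{\alpha}}\Bigr|
\le\sqrt{\frac{16\max\{1,t^{(2-\alpha)/\alpha}\}\log(2/\delta)}{n}}.
$$

*Proof.* See Appendix A.2. ∎

For $\alpha\ge1$ we have $\max\{1,t^{(2-\alpha)/\alpha}\}\le\max\{1,t^{2-\alpha}\}$, so Theorem 2 implies (1).

**Remark 1.** The restriction $\alpha\ge1$, which appears in the original proof of (1), is necessary. Take $k(x,y)=\mathbf 1\{x=y\}$ and let $P$ be uniform on $t=2n$ points. The population score is $t$, while the sample score is always at most $t/2$. The left side of (1) is therefore at least

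$$
|2^{1-1/\alpha}-1|\;t^{(1-\alpha)/\alpha}.
$$

For fixed $\delta$ and $0<\alpha<1$, the right side of (1) has the smaller order $t^{(1-\alpha)/2}$, so (1) fails for large $t$. For $1<\alpha\le2$, the same example shows that the power of $t$ in Theorem 2 cannot be lowered.

At order 1, the informative quantity is the logarithm of the score. The finite-dimensional estimate of Ospanov and Farnia (2025, Corollary 2), applied in dimension $t$, has order $\sqrt{t/n}\,\log(nt)$. The next bound depends on $t$ and $n$ only through their ratio.

**Corollary 1.** *Let $\delta\in(0,1)$ and suppose $\eta:=4\sqrt{t\log(2/\delta)/n}\le1$. With probability at least $1-\delta$,*

$$
\bigl|\log\mathrm{Vendi}^{(t)}_1(P_n)-\log\mathrm{Vendi}^{(t)}_1(P)\bigr|\le\eta\log\frac{12}{\eta}.
$$

*Proof.* See Appendix A.3. ∎

Thus $O(t)$ samples estimate the order-1 truncated score to any fixed relative accuracy and confidence.

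## 6 Conclusion

The convergence guarantee for the truncated Vendi score follows from one rearrangement and one count, and the argument is the same in finite and infinite feature dimension. We have treated the exactly computed score. Its Nyström and random-feature approximations, which Ospanov and Farnia study in a separate theorem, are outside the scope of this paper.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

For distributions $Q$ and $R$, put $B(Q,R)=\iint k(x,y)^2\,dQ(x)\,dR(y)$. Define

$$
V=B(P_n,P_n)-2B(P_n,P)+B(P,P).
$$

**Lemma 1.** *For every sample, $\|\lambda(P_n)-\lambda(P)\|_2^2\le V$.*

*Proof.* Write $a=\lambda(P_n)$ and $b=\lambda(P)$, with orthonormal eigenvectors $u_i$ and $v_j$ for their positive entries. Set $w_{ij}=\langle u_i,v_j\rangle^2$. Applying (2) once in each variable gives

$$
B(P_n,P)=\sum_{i,j}a_ib_jw_{ij},\qquad B(P_n,P_n)=\|a\|_2^2,\qquad B(P,P)=\|b\|_2^2. \tag{4}
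$$

By Bessel's inequality, every row and column of $w$ sums to at most one. Hence $\sum_{I\times J}w_{ij}\le\min\{|I|,|J|\}$ for finite index sets $I$ and $J$. For $r,s>0$, the sets $I_r=\{i:a_i>r\}$ and $J_s=\{j:b_j>s\}$ are finite initial segments of the positive integers, so the smaller one is $I_r\cap J_s$. All terms being nonnegative,

$$
\sum_{i,j}a_ib_jw_{ij}
=\int_0^\infty\!\!\int_0^\infty\sum_{I_r\times J_s}w_{ij}\,dr\,ds
\le\int_0^\infty\!\!\int_0^\infty|I_r\cap J_s|\,dr\,ds
=\sum_ia_ib_i. \tag{5}
$$

Together, (4) and (5) give $V\ge\|a-b\|_2^2$. ∎

**Lemma 2.** *For every integer $m\ge1$, $\ \mathbb E V^m\le(2em/n)^m$.*

*Proof.* Let $g(x)=\mathbb E_{y\sim P}\,k(x,y)^2$ and

$$
h(x,y)=k(x,y)^2-g(x)-g(y)+B(P,P).
$$

Then $V=n^{-2}\sum_{i,j}h(x_i,x_j)$, and integrating either argument of $h$ against $P$ gives zero. Each of the four quantities defining $h$ lies in $[0,1]$, so $|h|\le2$. This settles the case $m>n$. For $m\le n$, expand

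$$
\mathbb E V^m=n^{-2m}\sum_{i_1,\ldots,i_{2m}=1}^n\mathbb E\bigl[h(x_{i_1},x_{i_2})\cdots h(x_{i_{2m-1}},x_{i_{2m}})\bigr].
$$

If an index occurs exactly once in a tuple, integrating over that sample first shows that the term is zero. Every other tuple has at most $m$ distinct entries, so its entries lie in some $m$-element subset of $\{1,\ldots,n\}$. The number of these tuples is at most

$$
\binom nm m^{2m}\le\Bigl(\frac{en}{m}\Bigr)^m m^{2m}=(emn)^m,
$$

and each contributes at most $2^m$ to the sum. ∎

To prove the theorem, take $m=\lceil\log_2(1/\delta)\rceil$. Since $V\ge0$ by Lemma 1, Markov's inequality and Lemma 2 give

$$
\mathbb P\Bigl(V>\frac{4em}{n}\Bigr)\le2^{-m}\le\delta.
$$

Finally, $4em\le4e\log_2(2/\delta)\le16\log(2/\delta)$, because $4e<11<16\log2$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

Let $z\in\mathbb R^t$ consist of the first $t$ entries of $\lambda(P_n)-\lambda(P)$, and let $\bar z$ be their mean. Definition 1 gives $\lambda^{(t)}(P_n)-\lambda^{(t)}(P)=z-\bar z\mathbf 1$. Therefore

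$$
\|\lambda^{(t)}(P_n)-\lambda^{(t)}(P)\|_2^2=\|z\|_2^2-t\bar z^2\le\|\lambda(P_n)-\lambda(P)\|_2^2. \tag{6}
$$

On $\mathbb R^t$ we have $\|\cdot\|_\alpha\le\max\{1,t^{1/\alpha-1/2}\}\|\cdot\|_2$, by Hölder's inequality for $\alpha\le2$ and monotonicity of norms for $\alpha\ge2$. The triangle inequality and (6) now give

$$
\Bigl|\|\lambda^{(t)}(P_n)\|_\alpha-\|\lambda^{(t)}(P)\|_\alpha\Bigr|
\le\max\{1,t^{1/\alpha-1/2}\}\,\|\lambda(P_n)-\lambda(P)\|_2.
$$

By (3), the claimed bound holds for all $t$ and $\alpha$ on the event of Theorem 1. ∎

### A.3 Proof of Corollary 1

This subsection is not needed for (1). Put $p=\lambda^{(t)}(P_n)$ and $q=\lambda^{(t)}(P)$. On the event of Theorem 1, inequality (6) gives $\|p-q\|_1\le\sqrt t\,\|p-q\|_2\le\eta$. Since $p$ and $q$ both sum to one,

$$
H_1(q)-H_1(p)=\sum_{i=1}^t\int_{q_i}^{p_i}\log(ts)\,ds.
$$

Write $\log_+=\max\{\log,0\}$. Considering the cases $ts\ge1$ and $ts<1$, and using $\eta\le1$, we obtain

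$$
|\log(ts)|\le\sqrt{ts}+\log\frac1\eta+\log_+\frac{\eta}{ts}.
$$

Integrate each of the three terms over the interval between $q_i$ and $p_i$, and sum over $i$.

- The first contributes at most $\sum_i|p_i-q_i|\sqrt{t(p_i+q_i)}\le\sqrt2\,\eta$, by Cauchy–Schwarz.
- The second contributes at most $\eta\log(1/\eta)$.
- The third contributes at most $t\int_0^{\eta/t}\log\frac{\eta}{ts}\,ds=\eta$.

Since $1+\sqrt2<\log12$, the total is at most $\eta\log(12/\eta)$. ∎
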